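# Optimum Monte Carlo simulations: the exact optimal jump for the harmonic oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find a fastest Monte Carlo algorithm for the harmonic oscillator in every finite dimension $D$ above an absolute threshold. Among all position-independent laws for the trial displacement, and all acceptance rules obeying detailed balance, the relaxation time is minimized by Metropolis jumps of a single length in a random direction. Any spread in the length is strictly slower. At the optimum, the slowest position and energy modes decay at exactly the same rate. We also show, for all $D$, that the relaxation time per dimension cannot increase with $D$ when the law of the jump length is kept fixed.

## 1. Introduction

A Metropolis simulation has the right equilibrium distribution for any symmetric law of the trial displacement. The time needed to reach equilibrium depends strongly on that law. One would like to know which law is best, and the simple harmonic oscillator (SHO) is the standard model for this question.

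Following a numerical study by Bouzida, Kumar and Swendsen [1], Talbot, Tarjus and Viot (TTV) [2] computed the acceptance ratio and the displacement moments of the SHO exactly. They proved that these static quantities do not depend on $D$ when the jump length is uniform on $[0,\delta]$. For the relaxation rate they gave variational and large-$\delta$ estimates in one dimension, which they optimized over $\delta$.

The static theory has since been extended to much more general potentials [3, 4]. The mean squared displacement is linear in the jump law, so fixed-length jumps are natural for that criterion [5]. In the limit $D\to\infty$, a single coordinate relaxes fastest at acceptance ratio $0.234$ [6]. The limiting equation for the energy [7] leads instead, near equilibrium, to a step of about $1.85$ thermal lengths and an acceptance ratio of about $0.35$ [8].

Less is known about the true relaxation rate, the spectral gap $\lambda$, at finite $D$. For Gaussian jumps of mean square length $s^2$, the general bounds of Andrieu, Lee, Power and Wang [9] give
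$$1.972\times10^{-4}s^2e^{-2s^2}\le D\lambda\le s^2/2 .$$
Chepelianskii et al. [10] studied the optimal scale for given jump shapes, and Yang and Rodríguez [11] observed the advantage of two-peaked shapes. Patrón et al. [12] posed the problem of maximizing the gap over all jump laws, and treated it in one dimension by variational and numerical methods. The gap is not linear in the jump law, and in one dimension it vanishes for jumps of fixed length.

Here we solve this optimization problem for the SHO in every dimension $D\ge D_0$, where $D_0$ is an absolute constant (Theorem 3). The optimal jump length takes exactly one value, which is fixed by an exact crossing of two eigenvalues. We do not compute $D_0$. On the way we obtain a dynamic counterpart of the dimension independence of TTV, valid for all $D$ (Theorem 1), and the $1/D$ correction to the gap for every law of the jump length (Theorem 2).

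## 2. One dimension

We first fix notation for all $D$. Lengths are in thermal units, so the equilibrium density $\pi$ is the standard Gaussian. Norms and scalar products are those of $L^2(\pi)$.

An *algorithm* draws a displacement $h$ from a law $\mu$ that does not depend on the position $x$, and accepts it with probability $\alpha(x,h)$. We require detailed balance: at equilibrium, two successive states $(X,X')$ have a symmetric joint law. The master equation is generated by $-L$, where
$$Lf(x)=\int\mu(dh)\,\alpha(x,h)[f(x)-f(x+h)],\qquad 0\le L\le2 .$$
Its relaxation time is $1/\lambda$, with
$$\lambda=\inf_f\frac{\mathcal E(f)}{\operatorname{Var}f},\qquad \mathcal E(f)=\langle f,Lf\rangle=\tfrac12\mathbb E[f(X')-f(X)]^2 .$$
Unless stated otherwise, $\mu$ is symmetric and $\alpha$ is the Metropolis rule. Then
$$\mathcal E(f)=\frac12\int\mu(dh)\int\min(\pi(x),\pi(x+h))\,[f(x+h)-f(x)]^2dx.\tag{1}$$

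The jumps are *isotropic with length law $\nu$* if $h=ru$, with $r\sim\nu$ and $u$ an independent uniform unit vector. We then write $\lambda_D$ for the gap, $\mathcal E_r$ for the form at fixed length $r$, and a bar for the average over $\nu$.

Now let $D=1$. Denote the Gaussian density by $\varphi$ and put $t=r/2$. Then
$$\mathcal E_r(f)=\frac12\int\varphi(|y|+t)\,[f(y+t)-f(y-t)]^2dy.\tag{2}$$
Let $a_{ij}(r)$ be the matrix of this form in the orthonormal Hermite basis $\psi_0,\psi_1,\dots$. It vanishes if $ij=0$ or $i+j$ is odd, and $\sum_i\bar a_{ij}^2\le4$. With $M_n=\int_0^\infty y^n\varphi(y+t)\,dy$, Eq. (2) gives
$$
\begin{aligned}
A:=a_{11}&=r^2M_0,& a_{13}&=\tfrac{r^2}{\sqrt6}\,[3M_2+(t^2-3)M_0],\\
B:=a_{22}&=2r^2M_2,& a_{24}&=\tfrac{2r^2}{\sqrt3}\,[M_4+(t^2-3)M_2].
\end{aligned}\tag{3}
$$
The acceptance ratio is $2M_0$ and the mean squared displacement is $2A$. For uniform $\nu$, the averages $\bar A$ and $\bar B$ are the lowest-order variational estimates of TTV.

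For $n\ge1$ we have $M_{n+1}=nM_{n-1}-tM_n$ and $dM_n/dt=-nM_{n-1}$. Hence
$$rB'(r)=4[B(r)-A(r)].\tag{4}$$
The ratio $M_2/M_0$ is the second moment of the density proportional to $e^{-y^2/2-ty}$ on $y>0$. Its $t$-derivative is $-\operatorname{Cov}(y,y^2)<0$, and it decreases from $1$ to $0$. Thus $B-A$ has exactly one positive zero $r_*$, where its derivative is negative. By (4), $B$ increases on $(0,r_*)$ and decreases afterwards, and
$$A(r_*)=B(r_*)=:B_*,\qquad B'(r_*)=0,\qquad B''(r_*)<0,\qquad A'(r_*)>0.\tag{5}$$
Explicitly, $r_*=2t_*$, where $t_*$ solves $(1+2t^2)\int_t^\infty\varphi=2t\varphi(t)$. Numerically $r_*\simeq1.851$ and $B_*\simeq0.6076$.

We next bound the gap when $\nu$ is uniform on $[0,\delta]$. In this case
$$\mathcal E(f)=\frac1{2\delta}\iint_{|y|<|z|,\ |y-z|<\delta}\varphi(z)[f(z)-f(y)]^2\,dy\,dz .\tag{6}$$
Fix $0<r\le\delta$. Let $g(z)$ be the unweighted mean of $f$ over $[z-r,z]$ if $z>r/2$, over $[z,z+r]$ if $z<-r/2$, and over $[-r/2,r/2]$ otherwise. The function $g$ is locally absolutely continuous, and the Gaussian Poincaré inequality gives
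$$\operatorname{Var}g\le\|g'\|^2=2\mathcal E_r(f)/r^2 .$$
To bound $f-g$, use Jensen's inequality for $|z|>r/2$. On the central interval use
$$\int_{|z|<r/2}(f-g)^2dz=\frac1r\iint_{|y|<|z|<r/2}[f(z)-f(y)]^2dy\,dz,$$
together with $\varphi(z)\le\varphi(0)\le e^{r^2/8}\varphi(z)$. Comparison with (6) gives $\|f-g\|^2\le2e^{\delta^2/8}(\delta/r)\mathcal E(f)$. Therefore
$$\sqrt{\operatorname{Var}f}\le\frac{\sqrt{2\mathcal E_r(f)}}r+e^{\delta^2/16}\sqrt{\frac{2\delta\,\mathcal E(f)}r}.$$
Integrate against $3r^2dr/\delta^3$ on $[0,\delta]$, applying Cauchy–Schwarz to the first term. Since $6\sqrt2/5<1.7$, we obtain
$$\lambda_1\ge\delta^2\big(\sqrt6+1.7\,\delta e^{\delta^2/16}\big)^{-2}.$$
This exceeds $\delta^2/60$ for $\delta\le2.2$. By (6), $\delta\lambda_1$ is nondecreasing in $\delta$, so $\delta\lambda_1\ge2.2^3/60>0.171$ for $\delta\ge2.2$.

In the other direction, $A(r)\le r^2/2$. Integrating (4) gives
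$$\int_0^\infty B\,dr=\frac45\int_0^\infty A\,dr=\frac{64}{15\sqrt{2\pi}}<1.71 .$$
Altogether,
$$\frac{m(\delta)}{10}\le\lambda_1\le\min(\bar A,\bar B)\le m(\delta),\qquad m(\delta):=\min\Big(\frac{\delta^2}6,\frac{1.71}\delta\Big).\tag{7}$$

## 3. D dimensions

Let $\mathcal H_n$ be the span of the Hermite polynomials of total degree $n$, identified isometrically with the symmetric tensors of rank $n$ [13]. For isotropic jumps we put $T=DL$.

Given a unit vector $u$, write $x=zu+x_\perp$ and $f=\sum_j\psi_j(z)f_j^u(x_\perp)$. Jumps along $\pm u$ act on $z$ as in Section 2, so
$$\langle f,Tg\rangle=D\,\mathbb E_u\sum_{i,j\ge1}\bar a_{ij}\langle f^u_j,g^u_i\rangle.\tag{8}$$
The normalized energy and position are
$$e_0=\frac{|x|^2-D}{\sqrt{2D}},\qquad e_1=x_1 .$$
Up to functions of $x_\perp$, they equal $\psi_2(z)/\sqrt D$ and $u_1\psi_1(z)$. Hence, for every $D$,
$$D\mathcal E_r(e_0)=B(r),\qquad D\mathcal E_r(e_1)=A(r).\tag{9}$$

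We also define operators $Q_j$ and $H$ by
$$\langle f,Q_jf\rangle=D\,\mathbb E_u\|f_j^u\|^2,\qquad H=\sum_{j\ge1}Q_j .$$
They preserve each $\mathcal H_n$, on which
$$H=D\big[I-\mathbb E_u(I-uu^{\mathsf T})^{\otimes n}\big].\tag{10}$$
Bounding all but one tensor factor by $I$ shows that $H\ge1$ on functions of mean zero.

### 3.1. Contraction of the jumps

We compare different dimensions and different jump sizes by conditioning on an auxiliary Gaussian variable. Such decompositions of the Dirichlet form are familiar for hybrid Gibbs and hit-and-run samplers [14, 15].

Let $h$ be a symmetric jump in $\mathbb R^d$, with gap $\lambda[h]$ and form $\mathcal E^h$. Let $\Gamma$ be an independent random $D\times d$ matrix of norm at most $1$. We claim that, for $f=\sum f_n$ with $f_n\in\mathcal H_n$,
$$\mathcal E^{\Gamma h}(f)\ge\lambda[h]\sum_{n\ge1}\big\langle f_n,\big[I-\mathbb E(I-\Gamma\Gamma^{\mathsf T})^{\otimes n}\big]f_n\big\rangle.\tag{11}$$

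It suffices to treat a fixed $\Gamma$. Put $S=(I-\Gamma\Gamma^{\mathsf T})^{1/2}$. If $X$ and $Y$ are independent standard Gaussians in $\mathbb R^d$ and $\mathbb R^D$, then $Z=\Gamma X+SY$ is standard Gaussian. For fixed $h$, consider the image of the measure
$$\min(\pi(x),\pi(x+h))\,\pi(y)\,dx\,dy$$
under $z=\Gamma x+Sy$. It is dominated by $\pi(z)\,dz$ and by $\pi(z+\Gamma h)\,dz$, hence by their minimum. Equation (1) now gives
$$\mathcal E^{\Gamma h}(f)\ge\mathbb E_Y\,\mathcal E^h\big(f(\Gamma\,\cdot+SY)\big)\ge\lambda[h]\;\mathbb E\operatorname{Var}(f(Z)\mid Y).$$
By Mehler's formula, conditional expectation given $Y$ acts on $\mathcal H_n$ as $S^{\otimes n}$. This proves (11).

Two cases will be used. First, let $d\le D$ and let $\Gamma$ be a uniformly random isometry. Then $\Gamma h$ is isotropic with the same length law as $h$, and $\mathbb E\,\Gamma\Gamma^{\mathsf T}=(d/D)I$. Bounding all but one tensor factor by $I$, we find
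$$D\lambda_D\ge d\lambda_d.\tag{12}$$
Second, let $\Gamma=\gamma I$ with $0<\gamma<1$, and let $f$ be even with mean zero. Only $n\ge2$ contributes, so
$$\mathcal E^{\gamma h}(f)\ge\lambda[h]\,\big[1-(1-\gamma^2)^2\big]\,\|f\|^2.\tag{13}$$
The loss in (13) is of second order in $1-\gamma$. This will locate the optimum in Section 4.2.

### 3.2. Uniform radius and fixed radius sampling

For $\nu$ uniform on $[0,\delta]$, apply (7) along each line parallel to $u$. This gives
$$T\ge\tfrac1{10}m(\delta)H.\tag{14}$$

Fixed-length jumps have no gap on a line. For $D\ge2$, however, two jumps of length $r$ can produce any displacement of length $s\le2r$. Take a uniformly random orthonormal pair $(u,v)$ and set
$$h_\pm=\tfrac s2u\pm\sqrt{r^2-s^2/4}\;v,\qquad x'=x+h_+,\qquad x''=x'+h_-=x+su .$$
Each of $h_\pm$ is uniform on the sphere of radius $r$. By the symmetry $v\to-v$, we may insert the factor $2\cdot\mathbf 1_{x\cdot v\le0}$ in the integral (1) for $\mathcal E_s$.

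Where this factor is nonzero, $|x'|^2\le\max(|x|^2,|x''|^2)+r^2$. Hence $\min(\pi(x),\pi(x''))$ is at most $e^{r^2/2}$ times each of $\min(\pi(x),\pi(x'))$ and $\min(\pi(x'),\pi(x''))$. Splitting $f(x'')-f(x)$ at $x'$ gives
$$\mathcal E_s(f)\le8e^{r^2/2}\mathcal E_r(f).$$
Average over $s\in[0,2r]$, use (14), and integrate over $r$. For every $\nu$ and every $D\ge2$ this yields
$$T\ge\kappa(\nu)H,\qquad\kappa(\nu):=\frac1{80}\int e^{-r^2/2}m(2r)\,\nu(dr).\tag{15}$$
Here $\kappa(\nu)>0$ unless all jumps vanish. Equations (7), (9), (12) and (15) prove the following.

**Theorem 1.** *For isotropic jumps with any length law $\nu$,*
$$\lambda_1\le2\lambda_2\le3\lambda_3\le\dots\le\min(\bar A,\bar B),\qquad 2\lambda_2\ge\kappa(\nu).$$
*For uniform radius sampling, for all $D\ge1$ and all $\delta>0$,*
$$\frac1{10}\min\Big(\frac{\delta^2}6,\frac{1.71}\delta\Big)\le D\lambda_D\le\min\Big(\frac{\delta^2}6,\frac{1.71}\delta\Big).$$

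## 4. Dynamic behavior

### 4.1. The slow modes

Fix $\kappa_0>0$. All estimates in this subsection are uniform over length laws with $\kappa(\nu)\ge\kappa_0$. For such laws, $\kappa_0\le\bar A,\bar B\le2$.

Since $T$ commutes with orthogonal transformations, it preserves the angular momentum $\ell$. Decompose $\mathcal H_n=\bigoplus_{\ell+2k=n}V_{\ell,k}$, where $V_{\ell,k}$ has angular momentum $\ell$. Define
$$T_0=\ell\bar A+k\bar B\quad\text{on }V_{\ell,k}.$$
Appendix B shows that, for $f\in\mathcal H_n$,
$$\|(T-T_0)f\|\le C_nD^{-1/2}\|f\|,\qquad|\langle f,(T-T_0)f\rangle|\le C_nD^{-1}\|f\|^2.\tag{16}$$

Let $\mathcal S_0$ be the space of radial functions of mean zero, and $\mathcal S_1$ the space of functions $x_1p(|x|)$. Both are invariant under $T$, and the sector $\ell=1$ consists of $D$ copies of $\mathcal S_1$. Put $b_0=\bar B$ and $b_1=\bar A$. Appendix C proves the following for large $D$.

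* **(a)** For $j=0,1$, the spectrum of $T$ on $\mathcal S_j$ in $[0,b_j+\bar B/2]$ is a single simple eigenvalue $\Lambda_j\le b_j$.
* **(b)** With a suitable sign, its normalized eigenfunction $f_j$ satisfies $\|\nabla(f_j-e_j)\|\to0$ as $D\to\infty$.
* **(c)** On the sectors $\ell\ge2$, one has $T\ge3\bar A/2$.

In particular, $D\lambda_D=\min(\Lambda_0,\Lambda_1)$.

To expand these eigenvalues, we start from
$$Te_0=\sqrt D\sum_i\bar a_{i2}\,\mathbb E_u\psi_i(u\cdot x),\qquad Te_1=D\sum_i\bar a_{i1}\,\mathbb E_u[u_1\psi_i(u\cdot x)].$$
For unit vectors $u,v$ we have $\langle\psi_i(u\cdot x),\psi_i(v\cdot x)\rangle=(u\cdot v)^i$. The squared norms of the $i$-th terms are therefore $D\bar a_{i2}^2\,\mathbb Eu_1^i$ and $D\bar a_{i1}^2\,\mathbb Eu_1^{i+1}$. Since $\mathbb Eu_1^4=3/(D(D+2))$ and the higher even moments are at most $15/D^3$,
$$Te_j=b_je_j+g_j+O(D^{-1}),\qquad\|g_0\|^2=\frac{3\bar a_{24}^2}{D+2},\qquad\|g_1\|^2=\frac{3\bar a_{13}^2}{D+2}.$$
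Here $g_0\in\mathcal S_0\cap\mathcal H_4$ and $g_1\in\mathcal S_1\cap\mathcal H_3$, so $T_0g_j=(b_j+\bar B)g_j$. The remainder is orthogonal to $e_j$ and $g_j$.

By (16), the trial function $\chi=e_j-g_j/\bar B$ satisfies $\|\chi\|^2=1+O(D^{-1})$ and
$$\|(T-b_j)\chi\|=O(D^{-1}),\qquad\langle\chi,(T-b_j)\chi\rangle=-\frac{\|g_j\|^2}{\bar B}+O(D^{-2}).$$
We use Temple's inequality [16]. If $\Lambda$ is the only spectral point of $T$ below $b$, and $\chi$ has Rayleigh quotient $\rho<b$, then
$$0\le\rho-\Lambda\le\frac{\|(T-\rho)\chi\|^2}{(b-\rho)\|\chi\|^2}.$$
Applying it on $\mathcal S_j$ with $b=b_j+\bar B/2$ gives the following.

**Theorem 2.** *Uniformly over length laws with $\kappa(\nu)\ge\kappa_0$, for large $D$ one has $D\lambda_D=\min(\Lambda_0,\Lambda_1)$, where*
$$\Lambda_0=\bar B-\frac{3\bar a_{24}^2}{\bar BD}+O(D^{-2}),\qquad\Lambda_1=\bar A-\frac{3\bar a_{13}^2}{\bar BD}+O(D^{-2}).\tag{17}$$

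### 4.2. The optimal algorithm

An expansion such as (17) cannot exclude a small gain from a small spread in the jump length. To exclude it, we build from the exact eigenfunctions an upper bound valid for every algorithm. Such a combination of eigenfunctions is the analogue of the dual certificate for the fastest mixing chain on a graph [17].

We need to control the dependence of the form on the jump length. Let $W$ be the space of $f\in L^2(\pi)$ with $\nabla f\in L^2(\pi)$, and put $G_f(s)=D\mathcal E_s(f)$. Appendix A shows that $G_f\in C^2(0,\infty)$ for $f\in W$, and that
$$\sup_{s>0}\ \max_{i\le2}\,\big|G_f^{(i)}(s)-G_g^{(i)}(s)\big|\le C\,\|\nabla(f-g)\|\,\|\nabla(f+g)\|,\tag{18}$$
with $C$ independent of $D$.

**The candidate length.** Consider jumps of fixed length $r\in[1,3]$. Section 4.1 applies to them with a common $\kappa_0$. Using the eigenfunction at one length as a trial function at another, (b) and (18) with $g=0$ show that $\Lambda_0(r)$ and $\Lambda_1(r)$ are Lipschitz.

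By (17), $\Lambda_1-\Lambda_0\to A-B$ uniformly on $[1,3]$. The limit vanishes only at $r_*$, where it changes sign. For large $D$ there is thus a length $r_D$ with
$$\Lambda_0(r_D)=\Lambda_1(r_D)=:D\lambda_D^*,\qquad r_D\to r_*.\tag{19}$$
By (a) and (c), the gap at this length is $\lambda_D^*$, and it is an eigenvalue of multiplicity $D+1$.

**The certificate.** Let $f_0,f_1$ be the eigenfunctions at $r_D$, and put $G_j=G_{f_j}$. By (b), (9) and (18), $G_0\to B$ and $G_1\to A$ uniformly on $(0,\infty)$, together with two derivatives. In particular
$$G_0'(r_D)\to0,\qquad G_1'(r_D)\to A'(r_*)>0 .$$
This limit does not determine the sign of $G_0'(r_D)$, but (13) does. Since $f_0$ is even and attains the gap,
$$G_0(\gamma r_D)\ge G_0(r_D)\,[1-(1-\gamma^2)^2].$$
Letting $\gamma\uparrow1$ gives $G_0'(r_D)\le0$. We may therefore define
$$\theta=\frac{-G_0'(r_D)}{G_1'(r_D)-G_0'(r_D)}\in[0,1),\qquad G=(1-\theta)G_0+\theta G_1 .$$
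Then $G(r_D)=D\lambda_D^*$ and $G'(r_D)=0$. Since $\theta\to0$, we have $G\to B$ uniformly with two derivatives.

By (5), for large $D$ the function $G$ is uniformly strictly concave on a fixed neighborhood of $r_*$. Outside that neighborhood it stays below $G(r_D)$ by a fixed amount, because $B$ is unimodal. So there is an absolute constant $c>0$ such that, for all large $D$,
$$G(s)\le D\lambda_D^*-c\min\big(1,(s-r_D)^2\big)\qquad\text{for all }s\ge0.\tag{20}$$

**Arbitrary algorithms.** Write $f_1=x_1p(|x|)$ and let $F(x)=x\,p(|x|)$. Each component of $F$ has mean zero and variance one. The function
$$\Psi(x,y)=(1-\theta)[f_0(x)-f_0(y)]^2+\frac\theta D\,|F(x)-F(y)|^2$$
is nonnegative, symmetric, and invariant under simultaneous rotations of $x$ and $y$.

Take any algorithm $(\mu,\alpha)$, where $\mu$ need not be symmetric and $\alpha$ need not be the Metropolis rule. A nonzero jump leaves $|X|$ unchanged with probability zero. Using the definition of the gap, then detailed balance, and then $\alpha\le1$ as in Peskun's comparison [18], we get
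$$\lambda\le\tfrac12\mathbb E\Psi(X,X')=\mathbb E\big[\Psi(X,X')\mathbf 1_{|X'|<|X|}\big]\le\int\mu(dh)\int_{|x+h|<|x|}\pi(x)\Psi(x,x+h)\,dx .$$
The inner integral depends only on $|h|$, so it equals its average over the direction of $h$. By (1), this average is $G(|h|)/D$. Hence
$$\lambda\le\frac1D\int G(|h|)\,\mu(dh).\tag{21}$$

**The constants.** Put $q=t_*^2\simeq0.856$. At $r_*$, the recursion for $M_n$ gives $M_2=tM_1=M_0/2$ and $M_4=(1+q)M_0/2$. Using (3) and $\varphi(t)=M_1+tM_0$, we find there
$$3a_{13}^2=\tfrac12B_*^2\big(\tfrac32-q\big)^2,\qquad3a_{24}^2=4B_*^2(1-q)^2,\qquad r_*A'=B_*\big(\tfrac32-q\big).$$
Insert (17) in (19). As the zero of $A-B$ is simple, $r_D-r_*=O(D^{-1})$, and a Taylor expansion gives $r_D$ and $\lambda_D^*$. Together with (20) and (21), this proves our main result.

**Theorem 3.** *There are absolute constants $D_0$ and $c>0$ such that, for every $D\ge D_0$, there is a length $r_D$ with the following properties. Let $\lambda_D^*$ be the gap of the Metropolis algorithm with jumps uniform on the sphere $|h|=r_D$.*

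*(i) For every jump law $\mu$ on $\mathbb R^D$ and every acceptance rule obeying detailed balance,*
$$\lambda\le\lambda_D^*-\frac cD\int\min\big(1,(|h|-r_D)^2\big)\,\mu(dh).$$
*Thus $\lambda_D^*$ is the largest possible gap, and every optimal algorithm has $|h|=r_D$ almost surely. In particular, the optimal isotropic jump law is unique.*

*(ii) The eigenvalue $\lambda_D^*$ has multiplicity exactly $D+1$. It belongs to one radial mode and $D$ modes of angular momentum one.*

*(iii) As $D\to\infty$,*
$$r_D=r_*\left[1+\frac1D\left(\frac{3-2q}4-\frac{8(1-q)^2}{3-2q}\right)+O(D^{-2})\right],$$
$$\lambda_D^*=\frac{B_*}D\left[1-\frac{4(1-q)^2}D+O(D^{-2})\right].$$

Numerically, $r_D\simeq1.851\,(1+0.194/D)$ and $D\lambda_D^*\simeq0.6076\,(1-0.083/D)$. The acceptance ratio tends to about $0.355$, in agreement with the limiting energy equation [7, 8]. For comparison, uniform radius sampling has $D\lambda_D\le\max_\delta\bar B\simeq0.419$, which is about $69\%$ of the limiting optimum.

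A linear change of coordinates preserves our class of algorithms. Theorem 3 therefore covers every system of $D\ge D_0$ coupled oscillators, $V(x)=x^{\mathsf T}Kx/2$ with $K$ positive definite, at any inverse temperature $\beta$. All jumps of an optimal algorithm then have the same elastic energy, $\beta V(h)=r_D^2/2$.

## 5. Conclusion

For a fixed law of the jump length, the dimension independence of the static quantities has a dynamic counterpart: $D\lambda_D$ is nondecreasing and converges to the static bound $\min(\bar A,\bar B)$. For $D\ge D_0$, optimization over all jump laws and reversible acceptance rules selects a single jump length, at which the position and energy modes cross.

Two questions remain open. One is the smallest admissible $D_0$. It exceeds $1$, since on a line jumps of length $r$ conserve every $r$-periodic function. The other is whether a nonuniform law of directions on the sphere $|h|=r_D$ can tie with the uniform one.

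## Appendix A. Dependence on the jump length

In this appendix $C$ denotes absolute constants. Let $f$ be a polynomial of one variable with mean zero. In (2), put
$$\zeta=|y|+t,\qquad w=\varphi(\zeta),\qquad U=f(y+t)-f(y-t).$$
Since $U_{tt}=U_{yy}$, one integration by parts removes the second derivatives of $f$:
$$\partial_t\mathcal E_{2t}(f)=\tfrac12\int(w_tU^2+2wUU_t)\,dy,$$
$$\partial_t^2\mathcal E_{2t}(f)=\tfrac12\int\big[w_{tt}U^2+4w_tUU_t+2w(U_t^2-U_y^2)-2w_yUU_y\big]dy.$$
We have $|w_t|=|w_y|=\zeta w$, $|w_{tt}|\le(1+\zeta^2)w$ and $t\le\zeta$. Both derivatives, and also $(1+4t^2)\mathcal E_{2t}(f)$, are thus bounded in absolute value by
$$C\int w\big[(2+\zeta^2)U^2+U_t^2+U_y^2\big]dy\le C\int\varphi(z)\big[(2+z^2)f^2+f'^2\big]dz\le C\|f'\|^2 .$$
The first inequality holds because $|y\pm t|\le\zeta$, while $\varphi(\zeta)$ and $(2+\zeta^2)\varphi(\zeta)$ decrease for $\zeta\ge0$. The second follows from $\|f\|\le\|f'\|$ and $\|zf-f'\|^2=\|f\|^2+\|f'\|^2$.

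For a polynomial on $\mathbb R^D$, apply this along each line parallel to $u$, after subtracting the mean on that line. Since $D\,\mathbb E_u\|u\cdot\nabla f\|^2=\|\nabla f\|^2$,
$$(1+s^2)G_f(s)+|G_f'(s)|+|G_f''(s)|\le C\|\nabla f\|^2.\tag{A.1}$$
Polarization gives (18) for polynomials. Polynomials are dense in $W$, so both estimates and the $C^2$ regularity extend to $W$.

We also need to commute $T$ with the gradient. The Metropolis probability $\alpha$ is Lipschitz in $x$, with $\nabla_x\alpha=-h\alpha\mathbf 1_{\alpha<1}$. For polynomial $f$ we therefore have, in the weak sense,
$$\nabla Tf=T\nabla f+Rf,\qquad Rf(x)=D\,\mathbb E_h\big[h\,\alpha\mathbf 1_{\alpha<1}\,(f(x+h)-f(x))\big].$$
The integrability needed for Fubini's theorem follows from (A.1). For any vector field $J\in L^2(\pi)$, Cauchy–Schwarz gives
$$|\langle J,Rf\rangle|\le\big(D\,\mathbb E_u\|u\cdot J\|^2\big)^{1/2}\Big(2\int r^2G_f(r)\,\nu(dr)\Big)^{1/2}\le C_0\|J\|\,\|\nabla f\|,$$
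with $C_0$ absolute. By density, $T$ is bounded on $W$, and
$$\langle\nabla f,\nabla Tf\rangle\ge\langle\nabla f,T\nabla f\rangle-C_0\|\nabla f\|^2,\qquad f\in W.\tag{A.2}$$

## Appendix B. Polynomials of bounded degree

Let $f\in\mathcal H_n$ and $\partial_u=u\cdot\nabla$. We have
$$\|\partial_u^if\|^2=\sum_jj(j-1)\cdots(j-i+1)\|f_j^u\|^2,\qquad\|\nabla^if\|^2=n(n-1)\cdots(n-i+1)\|f\|^2 .$$
Averaging the first identity over $u$ for $i=1,2,3$, with the standard moments of a uniform unit vector, gives on $\mathcal H_n$
$$\sum_jjQ_j=n,\qquad\sum_jj(j-1)Q_j=\frac{2n(n-1)+\Delta^*\Delta}{D+2},$$
$$\sum_jj(j-1)(j-2)Q_j=\frac{6n(n-1)(n-2)+9(n-2)\Delta^*\Delta}{(D+2)(D+4)}.$$
Here $\Delta$ is the Laplacian and $\Delta^*$ is its adjoint in $L^2(\pi)$. On the leading homogeneous part of a Hermite polynomial, $\Delta^*$ acts as multiplication by $|x|^2$. Hence, on $V_{\ell,k}$,
$$\Delta^*\Delta=2k(2k+2\ell+D-2)\le n(n+D).$$
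The third sum is therefore at most $24n^3/D$. Since each $Q_j$ is positive, on $\mathcal H_n$ we have
$$Q_j\le\frac nj\quad(j\ge1),\qquad Q_j\le\frac{108}D\Big(\frac nj\Big)^3\quad(j\ge3).\tag{B.1}$$
The first two sums then give, in operator norm on $\mathcal H_n$,
$$Q_2=k+O_n(D^{-1}),\qquad Q_1=\ell+O_n(D^{-1}),\qquad H=\ell+k+O_n(D^{-1}).\tag{B.2}$$

Now use (8) with $f\in\mathcal H_n$ and an arbitrary $g=\sum_pg_p$, $g_p\in\mathcal H_p$. By orthogonality in $x_\perp$, the term $(i,j)$ involves only $j\le n$ and $p=n-j+i$. Note that $p/i\le n$.

By (B.2), the terms $(1,1)$ and $(2,2)$ add up to $\langle T_0f,g\rangle+O_n(D^{-1})\|f\|\|g\|$. The terms $(1,2)$ and $(2,1)$ vanish. Every other term has $\max(i,j)\ge3$, so by (B.1) it is at most
$$|\bar a_{ij}|\,\langle f,Q_jf\rangle^{1/2}\langle g_p,Q_ig_p\rangle^{1/2}\le|\bar a_{ij}|\,(108n^4/D)^{1/2}\,\|f\|\,\|g_{n-j+i}\|.$$
Summing over $i$ with $\sum_i\bar a_{ij}^2\le4$, and then over $j\le n$, proves the first bound in (16). For $g=f$ only the terms $i=j$ occur, and (B.1) and (B.2) give the second bound.

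## Appendix C. The low spectrum for large D

We first control high degrees. Let $\eta_n$ be the lowest eigenvalue of $H$ on $\mathcal H_n$. In (10) we have
$$(I-uu^{\mathsf T})^{\otimes(n+1)}\le(I-uu^{\mathsf T})^{\otimes n}\otimes I,$$
and fixing the last index of a symmetric tensor leaves a symmetric tensor. Hence $\eta_{n+1}\ge\eta_n$. Since $\ell+k\ge n/2$, Eq. (B.2) shows that for each fixed $N\ge1$ and all large $D$,
$$\eta_n\ge N/3\qquad\text{for every }n\ge N .$$

Let $\Pi_N$ be the projection on degrees at most $N$, and put $\omega_N=\kappa_0N/3$. From (15) and (A.2), for large $D$,
$$T\ge\omega_N(1-\Pi_N),\qquad\langle\nabla f,\nabla Tf\rangle\ge\omega_N\|\nabla(1-\Pi_N)f\|^2-C_0\|\nabla f\|^2\quad(f\in W).\tag{C.1}$$

Fix $N_0$ with $\omega_{N_0}\ge2(C_0+3)$. As $\Pi_{N_0}$ has finite rank, the first inequality shows that the spectrum of $T$ in $[0,3]$ is discrete.

Let $Tf=\Lambda f$ with $\Lambda\le3$ and $\|f\|=1$. By Appendix A and (C.1), the operator $T+\omega_{N_0}\Pi_{N_0}-\Lambda$ is bounded and coercive on both $L^2(\pi)$ and $W$. By the Lax–Milgram lemma it is invertible on both. It maps $f$ to the polynomial $\omega_{N_0}\Pi_{N_0}f$, so $f\in W$.

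The second inequality in (C.1) now gives
$$\omega_N\|\nabla(1-\Pi_N)f\|^2\le(C_0+3)\|\nabla f\|^2 .$$
Taking $N=N_0$ yields $\|\nabla f\|^2\le2\|\nabla\Pi_{N_0}f\|^2\le2N_0$. Thus, for each fixed $N$ and all large $D$,
$$\|\nabla(1-\Pi_N)f\|^2\le C'/N,\tag{C.2}$$
where $C'$ depends only on $\kappa_0$.

For low degrees, (16) gives $\|(T-T_0)\Pi_N\|=O_N(D^{-1/2})$. Applying the adjoint operator to $f$, we obtain
$$\|(T_0-\Lambda)\Pi_Nf\|=O_N(D^{-1/2}).\tag{C.3}$$

Suppose that $f\in\mathcal S_j$ and $\Lambda\le b_j+\bar B/2$, which is at most $3$. On the orthogonal complement of $e_j$ in $\mathcal S_j$ we have $T_0\ge b_j+\bar B$. By (C.3), $\Pi_Nf-\langle f,e_j\rangle e_j$ tends to zero, and so does its gradient, since its degree is at most $N$. Using (C.2), and letting first $D\to\infty$ and then $N\to\infty$, we get
$$\|\nabla(f-\langle f,e_j\rangle e_j)\|\to0,$$
uniformly in $\nu$ and in $f$. By the Poincaré inequality, $|\langle f,e_j\rangle|\to1$. Two such eigenfunctions cannot be orthogonal when $D$ is large. At least one exists, with eigenvalue at most $b_j$, because $\langle e_j,Te_j\rangle=b_j$. This proves (a) and (b).

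Finally, $T_0\ge2\bar A$ on the sectors $\ell\ge2$. If $T$ had a normalized eigenfunction there with $\Lambda\le3\bar A/2\le3$, then (C.2) and (C.3) would force its norm below $1$ for large $N$ and $D$. This proves (c).
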